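# A DIRECT PROOF of the SUFFICIENT OPTIMALITY CONDITIONS for the MATRIX TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karisch, Rendl and Wolkowicz gave second order conditions that are sufficient for a global minimum of $\operatorname{tr}(AXBX^t+2CX^t)$, with $A,B$ symmetric, subject to $XX^t\preceq I$. We derive their theorem in a few lines from a single matrix inequality, without perturbations or limits. We also prove their first order conditions and their orthogonality criterion without a Lagrange multiplier theorem. A $2\times2$ example shows that the sufficient conditions are not necessary.

**Contents**

1. Introduction
2. Notation and Background
3. Optimality Conditions
4. Two Examples

*Key words and phrases.* Quadratic assignment problem, trust regions, Loewner order, global optimality.

## 1. Introduction

Let $A,B,C$ be real $n\times n$ matrices, with $A$ and $B$ symmetric. We study the problem

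$$
(P)\qquad\begin{array}{ll}\min & f(X)=\operatorname{tr}(AXBX^t+2CX^t)\\ \text{s.t.} & XX^t\preceq I.\end{array}
$$

Minimizing $f$ over the permutation matrices is the quadratic assignment problem, so (P) is a relaxation of that problem. It is also a matrix analogue of the trust region subproblem, in which a quadratic function is minimized over a Euclidean ball. The objective is not assumed to be convex.

The main optimality theorem of Karisch, Rendl and Wolkowicz [**9**, Theorem 3.4] concerns a feasible $X$ that satisfies the first order conditions with a multiplier $S\succeq0$. It says that $X$ is a *global* minimizer if the Hessian of the Lagrangian is nonnegative on the cone of linearized feasible directions. If moreover $S\succ0$, then $X$ is orthogonal.

The proof in [**9**] is by contradiction. A better point is perturbed into the interior of the feasible set. The constraint is then examined along the segment from $X$ to this point, for small step lengths, in order to place the direction of the segment in the cone. A Taylor expansion of the Lagrangian gives the contradiction.

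We keep the idea of testing the hypothesis on the difference of two feasible points, and replace these steps by one observation. Feasibility of $X+h$ is the inequality

$$
Xh^t+hX^t+hh^t\preceq I-XX^t .
$$

Restricted to the null space of its right side, this inequality places $h$ in the cone. Its trace against $S$ bounds $f(X+h)-f(X)$ from below. Nothing else is needed.

Section 2 fixes the notation and reviews earlier work. In Section 3.1 a similar expansion gives the two necessary conditions [**9**, Theorems 3.1 and 3.2]. There an explicit multiplier replaces Slater's condition and the multiplier theorem for cone constraints. The main theorem is proved in Section 3.2, which uses no result of Section 3.1. Section 4 shows that its hypothesis is weaker than convexity of the Lagrangian, and that its converse, Conjecture 3.1 of [**9**], is false for $n\ge2$.

## 2. Notation and Background

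### 2.1. Notation

Matrices are real and $n\times n$. For symmetric $M,N$, we write $M\preceq N$ if $N-M$ is positive semidefinite, and $M\prec N$ if it is positive definite. A symmetric $M$ is *nsd on* a subspace if $v^tMv\le0$ for every $v$ in that subspace. The null space of a matrix $M$ is $\mathcal N(M)$, and its smallest singular value is $\sigma_n(M)$. The feasible set of (P) is the unit ball of the spectral norm.

### 2.2. Earlier Work on Optimality Conditions

For the trust region subproblem, the global minimizers are the feasible points that satisfy the first order conditions with a convex Lagrangian; see [**6, 10**]. Problem (P) was studied in [**9**] with the aim of extending this theory. For $C=0$, Anstreicher, Chen, Wolkowicz and Yuan [**1**] obtained strong duality and a characterization of optimality after adding the redundant constraint $X^tX\preceq I$. With a linear term a duality gap can occur [**12**]. Minimizing $f$ over the orthogonal matrices is NP-hard even when $C$ has rank one [**5**].

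We know of no proof of the full statement of [**9**, Theorem 3.4] other than the original one. The familiar argument that a stationary point of a convex Lagrangian is a global minimizer has been used for matrix problems; see, e.g., [**4**, Theorem 3]. It requires the Hessian to be nonnegative in all directions, so it gives only a special case (see Example 4.1). For scalar constraints, sufficient global conditions that require nonnegativity only on a cone are given by Bomze and Overton [**3**] and Bomze [**2**]. The first half of our proof is a matrix form of the standard fact that a convex constraint lies above its linearization.

It is classical that a polar factor optimizes a linear function over the orthogonal matrices; see [**7**] and [**9**, Corollary 3.1]. Moving to the polar factor of a gradient is the basic step of the method in [**8**]. The same comparison is used in [**11**, Section 3] for quadratic problems on the Stiefel manifold with a small quadratic part. We borrow this choice of comparison point in Theorem 3.1.

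### 2.3. Expansions and the Loewner Order

Multiplying out, and using the symmetry of $A$ and $B$, gives

$$
f(X+h)-f(X)=\operatorname{tr}AhBh^t+2\operatorname{tr}(AXB+C)h^t. \tag{2.1}
$$

For symmetric $S$ we have $\operatorname{tr}S(Xh^t+hX^t)=2\operatorname{tr}SXh^t$.

If $S\succeq0$, then $\operatorname{tr}Shh^t$ is the sum of the squares of the entries of $S^{1/2}h$. It is therefore nonnegative, and it vanishes only if $Sh=0$. Since every $R\succeq0$ has the form $hh^t$, we get

$$
S,R\succeq0\ \Rightarrow\ \operatorname{tr}SR\ge0;\qquad\quad S\succ0,\ R\succeq0,\ \operatorname{tr}SR=0\ \Rightarrow\ R=0. \tag{2.2}
$$

## 3. Optimality Conditions

For a feasible $X$ and a symmetric $S$, the conditions of [**9**] are

$$
\begin{array}{rl}
(i)& S\succeq0,\\
(ii)& AXB+C+SX=0,\\
(iii)& \operatorname{tr}S(I-XX^t)=0,\\
(iv)& \operatorname{tr}(AhBh^t+Shh^t)\ge0\ \text{ whenever } Xh^t+hX^t \text{ is nsd on } \mathcal N(I-XX^t).
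\end{array}
$$

### 3.1. First Order Conditions

We begin with the necessity of (i)–(iii). Recall the polar decomposition: every real square matrix can be written as $SQ$ with $S\succeq0$ and $Q$ orthogonal [**7**, Section 7.3]. It supplies the multiplier.

**Theorem 3.1** (cf. [**9**, Theorem 3.1]). *Let $X$ be a local minimizer of (P), and let $-(AXB+C)=SQ$ be a polar decomposition. Then $X$ and $S$ satisfy (i)–(iii).*

**Proof.** Condition (i) holds by construction. Put $h=Q-X$. The feasible set is convex, so $X+\theta h$ is feasible for $0\le\theta\le1$. Local minimality and (2.1) then give $\operatorname{tr}SQh^t\le0$. Expanding $XX^t=(Q-h)(Q-h)^t$ yields

$$
(I-XX^t)+hh^t=Qh^t+hQ^t,
$$

and hence

$$
\operatorname{tr}S(I-XX^t)+\operatorname{tr}Shh^t=2\operatorname{tr}SQh^t\le0 .
$$

Both terms on the left are nonnegative, so both vanish. The first gives (iii). The second gives $Sh=0$, that is, $SX=SQ$, which is (ii). □

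The orthogonality criterion follows. As in [**9**], it reduces to the nonsingularity of $X+A^{-1}CB^{-1}$, for which a comparison of norms is enough.

**Theorem 3.2** (cf. [**9**, Theorem 3.2]). *Let $A$ and $B$ be nonsingular, with $\sigma_n(A^{-1}CB^{-1})>1$. Then every local minimizer $X$ of (P) is orthogonal, and any $S$ satisfying (i)–(iii) at $X$ is positive definite.*

**Proof.** Such an $S$ exists by Theorem 3.1. Put $M=A^{-1}CB^{-1}$. For $v\ne0$ we have $\|Xv\|\le\|v\|<\|Mv\|$, so $X+M$ is nonsingular. Hence $SX=-A(X+M)B$ is nonsingular, and $S\succ0$. By (iii) and (2.2), $XX^t=I$. □

### 3.2. Second Order Conditions

We come to the main theorem. Its proof uses only (2.1) and (2.2).

**Theorem 3.3** ([**9**, Theorem 3.4]). *Let $X$ be feasible for (P), and let (i)–(iv) hold for some $S$. Then:*

*a) $X$ is a global minimizer of (P);*

*b) if $S\succ0$, then also $XX^t=I$.*

**Proof.** Let $X+h$ be any feasible point. Then

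$$
Xh^t+hX^t\ \preceq\ (I-XX^t)-hh^t. \tag{3.1}
$$

The right side is nsd on $\mathcal N(I-XX^t)$. Hence so is the left side, and (iv) applies to $h$. Taking the trace of (3.1) against $S$, and using (i) and (iii), gives $2\operatorname{tr}SXh^t\le-\operatorname{tr}Shh^t$. Therefore, by (2.1), (ii) and (iv),

$$
f(X+h)-f(X)=\operatorname{tr}AhBh^t-2\operatorname{tr}SXh^t\ \ge\ \operatorname{tr}(AhBh^t+Shh^t)\ \ge\ 0 .
$$

This is a). Part b) follows from (iii) and (2.2). □

## 4. Two Examples

In both examples $X=I$. Then (iii) is automatic, and (ii) forces $S=-(AB+C)$. Condition (iv) says that

$$
q(h):=\operatorname{tr}(AhBh^t+Shh^t)\ge0\quad\text{whenever } h+h^t\preceq0 .
$$

The form $q$ is the quadratic part of the Lagrangian $f(X)+\operatorname{tr}S(XX^t-I)$.

### 4.1. A Nonconvex Lagrangian

The first example shows that Theorem 3.3 applies in cases where the convexity argument of Section 2.2 does not.

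**Example 4.1.** Let $A=\operatorname{diag}(-4,0)$, $B=\operatorname{diag}(0,1)$ and $C=-3I$. Then $S=3I$ and

$$
\begin{aligned}
q(h)&=3h_{11}^2+3h_{22}^2+3h_{21}^2-h_{12}^2\\
&=3(h_{11}-h_{22})^2+\tfrac12(h_{12}+3h_{21})^2+\tfrac32\det(h+h^t).
\end{aligned}
$$

The first line shows that $q$ is indefinite. The second shows that (iv) holds, because a negative semidefinite $2\times2$ matrix has nonnegative determinant. By Theorem 3.3, $I$ is a global minimizer.

### 4.2. Failure of the Converse

Conjecture 3.1 of [**9**] asserts that every global minimizer of (P) satisfies (i)–(iv) for some $S$. By Theorem 3.1, only (iv) is in question.

**Example 4.2.** Let $A=-I$, $B=\operatorname{diag}(1,8)$ and $C=-2B$. The columns $y_j$ of a feasible matrix $Y$ have norm at most one, so

$$
f(Y)=-\sum_j B_{jj}\left(\|y_j\|^2+4Y_{jj}\right)\ \ge\ -5\operatorname{tr}B,
$$

with equality exactly when $Y=I$. Thus $X=I$ is the unique global minimizer, and its multiplier is $S=3B$. Take

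$$
h=\begin{pmatrix}-1&2\\0&-1\end{pmatrix},\qquad h+h^t=\begin{pmatrix}-2&2\\2&-2\end{pmatrix}\preceq0 .
$$

Then $\operatorname{tr}AhBh^t=-41$ and $\operatorname{tr}Shh^t=39$. Hence $q(h)=-2$, and (iv) fails.

For $n>2$ the same computation applies with $B=\operatorname{diag}(1,8,1,\dots,1)$ and with $h$ bordered by zeros. So the conjecture is false for every $n\ge2$. Since $A^{-1}CB^{-1}=2I$, condition (iv) can fail at the global minimizer even under the hypothesis of Theorem 3.2. The "only if" part of [**9**, Corollary 3.3] therefore does not hold as stated. Its "if" part follows from Theorems 3.2 and 3.3.

## References

1. K. ANSTREICHER, X. CHEN, H. WOLKOWICZ, and Y. YUAN, *Strong duality for a trust-region type relaxation of the quadratic assignment problem*, Linear Algebra Appl. **301** (1999), 121–136.
2. I.M. BOMZE, *Copositivity for second-order optimality conditions in general smooth optimization problems*, Optimization **65** (2016), 779–795.
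3. I.M. BOMZE and M.L. OVERTON, *Narrowing the difficulty gap for the Celis-Dennis-Tapia problem*, Mathematical Programming **151** (2015), 459–476.
4. P. CHEN, C.-K. CHENG, and C. HOLTZ, *Sequential subspace methods on Stiefel manifold optimization*, arXiv:2404.13301, version of July 2026.
5. Y. CHEN and Y. XIA, *A rank-one linear term makes orthogonal trace minimization NP-hard*, arXiv:2612.06647, 2026.
6. D.M. GAY, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput. **2** (1981), 186–197.
7. R. HORN and C. JOHNSON, *Matrix analysis*, Cambridge University Press, New York, 1985.
8. M. JOURNÉE, Y. NESTEROV, P. RICHTÁRIK, and R. SEPULCHRE, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res. **11** (2010), 517–553.
9. S.E. KARISCH, F. RENDL, and H. WOLKOWICZ, *Trust regions and relaxations for the quadratic assignment problem*, Quadratic Assignment and Related Problems, DIMACS Series in Discrete Mathematics and Theoretical Computer Science, vol. 16, Amer. Math. Soc., 1994.
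10. J.J. MORÉ and D.C. SORENSEN, *Computing a trust region step*, SIAM J. Sci. Statist. Comput. **4** (1983), 553–572.
11. T. TANG, Y. KHOO, Z. LAI, and L.-H. LIM, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, arXiv:2611.37748, 2026.
12. H. WOLKOWICZ, *A note on lack of strong duality for quadratic problems with orthogonal constraints*, Report CORR 99-59, University of Waterloo, 1999.
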